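# The Minimax Risk of Prediction under Lipschitz Type Conditions of High Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_k=f(k)+U_k$, $k=1,\dots,n$, with uncorrelated errors of mean 0 and variance 1, and let $f(0)$ be predicted under the condition $|\Delta^r f|\le c$. Takeuchi (1968) asserted that the minimax linear predictor is a polynomial fit with triangular weights. We give a necessary and sufficient condition for this. It fails for every $r\ge2$ when $c$ is small and the series is long.

We then determine the true minimax mean square error $R_n$ for large $r$. Define $\omega$ by $\omega(2\sin\frac\omega2)^{2r}=rc^2$. If $r\to\infty$, $0<c\le s_*^{\,r}$ for a fixed $s_*<2$, and $n\omega/(r\log r)\to\infty$, then

$$R_n\sim K(\omega)\exp\Big(\frac r\pi\int_0^\omega\theta\cot\frac\theta2\,d\theta\Big)-1 .$$

The factor $K$ is explicit and involves an infinite product over aliased harmonics. For fixed $c$ the formula gives $R_n\sim \mathrm{const}\cdot c^{2/3}r^{1/3}(1.908\ldots)^r$, whereas the triangular fit has risk $(1.973\ldots+o(1))^r$.

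## §0. Introduction.

A smooth trend is commonly extrapolated by fitting a polynomial to the recent past, with less weight on older observations. Takeuchi [14] proposed an exact justification of this practice. His Theorem 2 states that, when the differences of order $r=h+1$ are bounded, the minimax linear predictor is the least squares fit of degree $h$ with weights $\max(\alpha^*-k,0)$.

Later work has clarified the general problem. Explicit solutions are known when only the remainder of a Taylor expansion at the target point is bounded [10, 12]. For convex symmetric classes the minimax linear risk is the value of an extremal problem, and under normal errors it is at most 1.25 times the unrestricted minimax risk [2, 6]. For a bounded second derivative in white noise, that problem was solved by Zhao [15] at an interior point and by Gao [3] at a boundary point, and the solutions are not polynomial fits. Imbens and Wager [7] compute finite sample solutions numerically. They point out that local linear regression is not minimax and that they know no closed form. Exact constants of every order are available on the half-line when the derivative is bounded in $L_2$ [9]. Under a uniform bound of order $r\ge3$, we know of no published replacement for Takeuchi's formula for the risk.

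In §1 we find exactly when his theorem holds. In §2 we prove the main result, an asymptotically exact formula for the minimax risk as $r\to\infty$. It is uniform over $0<c\le s_*^{\,r}$, $s_*<2$, provided the series is long in the sense of the abstract. In §3 we show that for fixed $c$ and long series the triangular weights lose a factor exponential in $r$. Prediction several steps ahead is treated in §4. We do not obtain the minimax weights in closed form for general fixed $r$, and the asymptotic formula does not cover short series or $c^{1/r}\to2$.

The method is as follows. An outer function reduces the problem to one of Szegő's type, as in classical prediction theory. The coefficients that determine the bias then oscillate with a slowly increasing frequency $\theta$. On the integers, some harmonics $k\theta$ are aliased to frequencies below $\theta$. These can be added at negligible cost in variance, and we find exactly how far they reduce the bias.

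Several ingredients have precedents. Stationary phase was applied to the coefficients of high powers by Girard [4], and together with duality by Szehr and Zarouf [13]. The factorization in (1.1), with a different norm, occurs in the design of high order quantizers [1]. Step (2) of §2 is akin to the solution of the discrete Fejér problem by Ivanov, Gorbachev and Rudomazina [8], which also rests on polynomials with nonnegative coefficients and zeros at selected roots of unity.

## §1. Triangular Weights and the Condition for Minimaxity.

Let $Y_k=f(k)+U_k$, $k=1,\dots,n$, where $n\ge r\ge1$. The errors are uncorrelated with mean 0, and the scale is chosen so that their variance is 1. Write $\Delta f(k)=f(k+1)-f(k)$.

**Assumption.** $|\Delta^rf(k)|\le c$ for all $k\ge0$, where $c>0$.

The *risk* of a predictor of $f(0)$ is the supremum of its mean square error under this assumption. Let $R_n$ be the least risk of a linear predictor $\sum a_kY_k$.

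For a function on the unit circle, $\|\cdot\|_2$ is the $L^2(d\theta/2\pi)$ norm and $\|\cdot\|_W$ is the sum of the absolute values of its Fourier coefficients. A linear predictor has finite risk only if it is exact for polynomials of degree less than $r$, that is,

$$1-\sum_{k=1}^na_kz^k=(1-z)^rB(z),\qquad B(z)=\sum_{j=0}^{n-r}b_jz^j,\quad b_0=1. \tag{1.1}$$

Then $f(0)-\sum a_kf(k)=\sum b_j(-\Delta)^rf(j)$. The differences can be chosen freely in $[-c,c]$, so

$$1+R_n=\min_B\big\{\|(1-z)^rB\|_2^2+c^2\|B\|_W^2\big\}. \tag{1.2}$$

We define $R_\infty$ by allowing all summable real sequences with $b_0=1$. In every case a minimizer exists, by coordinatewise compactness and Fatou's lemma, and it is unique by strict convexity.

Put $M=\|B\|_W$ and $d_j=\sum_{i=0}^r(-1)^i\binom ria_{j+i}$. The derivative of the first term of (1.2) with respect to $b_j$ is $-2d_j$. By the subgradient criterion, $B$ is the minimizer if and only if, for $1\le j\le n-r$,

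$$|d_j|\le c^2M,\qquad\text{and}\qquad d_j=c^2M\operatorname{sgn}b_j\ \text{ when }b_j\ne0. \tag{1.3}$$

The proof in [14] checks instead the one-sided derivatives with respect to each $a_k$. This is insufficient, because the nonsmooth term does not separate in those variables.

We next write Takeuchi's predictor in the form (1.1). Let $r\le m\le n$ and $m-r<\gamma\le m+1$, the upper limit on $\gamma$ being dropped if $m=n$. Define the polynomials

$$Q(j)=\binom{j+r-1}{r-1}\binom{m-j}{r}\binom mr^{-1}\Big(1-\frac j\gamma\Big),\qquad P(k)=-\Delta^rQ(k-r).$$

Take $b_j=Q(j)>0$ for $0\le j\le m-r$, and $b_j=0$ otherwise. Then $b_j=Q(j)$ throughout $-r<j\le m$, so $a_k=P(k)$ for $1\le k\le m$ and $a_k=0$ afterwards. The leading coefficient of $Q$ gives

$$(-\Delta)^rP=r\binom{2r}r\Big/\Big\{\gamma\binom mr\Big\}.$$

By Vandermonde's identity, the stationarity equation $(-\Delta)^rP=c^2M$ becomes

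$$c^{-2}\,r\binom{2r}r=\gamma\binom{m+r}{2r}-r\binom{m+r}{2r+1}. \tag{1.4}$$

The endpoints $\gamma=m+1$ and $\gamma=m-r$ correspond to $c_m$ and $c_{m-1}$, where

$$c_m^2=\binom{2r}{r-1}\Big/\binom{m+r+1}{2r+1},\qquad c_{r-1}=\infty. \tag{1.5}$$

Thus each $c$ determines one pair $(m,\gamma)$.

The polynomial $P$ has degree $r$. Since $P(m)=(-1)^{r+1}Q(m-r)$ and $P(m+1)=-Q(m+1)$, it has a zero $\alpha^*$ in $(m,m+1]$, or beyond $m+1$ if $\gamma>m+1$. The predictor is therefore the least squares fit of degree $r-1$ with weights $\max(\alpha^*-k,0)$, tuned as in [14]; compare (1.5) with (3.2) there. Its risk $R^T$ equals $P(0)$, because $P(0)-\sum a_kP(k)=c^2M^2$. Hence

$$1+R^T=\binom{m+r}r\binom mr^{-1}\Big(1+\frac r\gamma\Big). \tag{1.6}$$

**Theorem 1.** *(i) Takeuchi's predictor is minimax linear if and only if*

$$\Big|\sum_{i=0}^{m-j}(-1)^i\binom riP(j+i)\Big|\le\frac{r\binom{2r}r}{\gamma\binom mr}\qquad\text{for } m-r<j\le\min(m,n-r).$$

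*This holds if $r=1$ or $m=n$. For $r=2$ and $n\ge m+2$ it is equivalent to*

$$m+1-\frac{24}{m+2}\le\gamma\le m-2+\frac{12}{m-1}.$$

*It fails whenever $r\ge2$, $m\ge2r+8$ and $n\ge m+r$.*

*(ii) For fixed $r$ and $c$, the minimax linear predictor is the same for all sufficiently large $n$, and then $R_n=R_\infty$.*

*(iii) If the supremum is also taken over all laws of uncorrelated errors with mean 0 and variance 1, then $R_n$ is the minimax risk among all predictors, linear or not.*

**Proof.** (i) Condition (1.3) holds for $j\le m-r$ by (1.4), and for $j>m$ because $d_j=0$. The remaining indices give the criterion. If $n\ge m+r$, the indices $j=m$ and $j=m-r+1$ give

$$(\gamma-m+r)\binom{m-1}{r-1}\le r\binom{2r}r,\qquad (m+1-\gamma)\binom{m+r}{r-1}\le2r\binom{2r}r .$$

These are all the conditions when $r\le2$, and they always hold when $r=1$. Eliminating $\gamma$, we obtain

$$1\le\binom{2r}{r-1}\Big\{\binom{m-1}{r-1}^{-1}+2\binom{m+r}{r-1}^{-1}\Big\}.$$

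For $r\ge2$,

$$\binom{2r}{r-1}\Big/\binom{2r+d}{r-1}=\prod_{l=1}^d\frac{r+1+l}{2r+l}\le\frac4{4+d}.$$

If $m\ge2r+8$, we would therefore have $1\le4/11+8/14$, which is false.

(ii) For the minimizer with $n=\infty$ we have $d_j\to0$, while $M\ge1$. By (1.3), only finitely many $b_j$ are nonzero.

(iii) We use the least favourable function, as in [2, 6]. For the minimizer put $f(k)=a_k/(cM)$, $1\le k\le n$. Define $f(0)$ by $(-\Delta)^rf(0)=c$, and continue $f$ beyond $n$ with zero $r$th differences. By (1.3), $f$ satisfies the Assumption and $f(0)-\sum a_kf(k)=cM$. With $t^2=\sum_{k=1}^nf(k)^2$, this gives $R_n=f(0)^2/(1+t^2)$.

Give $\pm f$ equal prior probabilities. Let the component of $Y$ along $(f(1),\dots,f(n))$ take only the two values $\pm\sqrt{1+t^2}$, with mean $t$ under $f$ and $-t$ under $-f$. Let the orthogonal components be independent of it and standard normal. The errors have the required moments, and the Bayes risk is $f(0)^2/(1+t^2)$. Q.E.D.

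For example, let $r=2$, $c^2=2/63$ and $n\ge8$. The coefficients in [14] are $(30,15,4,-3,-6,-5)/35$. Adding $t(1,-2,1)$ to $(a_6,a_7,a_8)$ changes the risk by $-2t/35+(6+c^2)t^2$, which is negative for small $t>0$.

## §2. Minimax Risk under High Order Conditions.

We first introduce the quantities that appear in the answer. For $rc^2<\pi4^r$, define $\omega\in(0,\pi)$ by

$$\omega s^{2r}=rc^2,\qquad s=2\sin(\omega/2). \tag{2.1}$$

Put $p=\omega/\pi$, $J=[-\omega,\omega]$, and

$$I(\omega)=\frac1{2\pi}\int_0^\omega\theta\cot\frac\theta2\,d\theta,\qquad \tau(\theta)=\frac1\pi\cot\frac\theta2\,\operatorname{artanh}\frac{\tan(\theta/2)}{\tan(\omega/2)}-\frac{1-p}2\quad(|\theta|<\omega).$$

**Definition.** For $0<\theta<\pi$, let $\Lambda(\theta)$ be the set of odd $k\ge3$ with $\cos k\theta>\cos\theta$. Put

$$\kappa(\theta)=\frac4\pi\prod_{k\in\Lambda(\theta)}\Big(1-\frac1{k^2}\Big),\qquad K(\omega)=\exp\Big\{\frac1\pi\int_0^\omega\log\frac{\omega^2\kappa(\theta)^2\tau'(\theta)}2\,d\theta\Big\}. \tag{2.2}$$

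By Wallis' formula, the product over all odd $k\ge3$ is $\pi/4$. Hence $1\le\kappa\le4/\pi$. If $\theta/\pi$ is irrational, then $\cos k\theta\ne\cos\theta$ for $k\ge2$. In that case $\kappa$ is continuous at $\theta$, the sets $\Lambda(\theta)$ and $\Lambda(\pi-\theta)$ partition the odd $k\ge3$, and

$$\kappa(\theta)\kappa(\pi-\theta)=4/\pi. \tag{2.3}$$

The function $\tau$ is even, and $\tau(0)>0$. The power series of $x^{-1}\operatorname{artanh}x$ shows that its derivative lies between $\frac23x/(1-x^2)$ and $x/(1-x^2)$ on $(0,1)$. Consequently, uniformly for $\omega$ bounded away from $\pi$,

$$\tau'(\theta)\asymp\frac{\theta}{\omega^2(\omega-\theta)},\qquad0<\theta<\omega. \tag{2.4}$$

Substituting $\theta=\omega y$ in the integral of $\log\tau'$, we see that $K$ is continuous and that $\log K(\omega)=O(\omega)$ in the same range.

Below, integrals written without a differential are with respect to $d\theta/2\pi$, and $H^2$ is the Hardy space. We use stationary phase [5, §7.7], Jackson's theorem [16, Ch. III], and Carlson's inequality

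$$\|F\|_W\le\|F\|_2+C\big(\|F\|_2\|\partial_\theta F\|_2\big)^{1/2}.$$

We also use van der Corput's estimates [11, Ch. VIII; 16, Ch. V]. On an interval,

$$\Big|\int\psi e^{iS}d\theta\Big|\le C(\inf|S''|)^{-1/2}(\sup|\psi|+\operatorname{Var}\psi).$$

Similarly, $\sum\psi(j)e^{iS(j)}=O(\sqrt r)$ over a range of length $O(r)$, if $|S''|\asymp1/r$ and $\sup|\psi|+\operatorname{Var}\psi=O(1)$.

Four steps prepare the theorem. Let $v=\log^+(|1-e^{i\theta}|/s)$. Let $g=\sum_{k\ge0} g_kz^k$ be the function with real coefficients whose boundary values are $-v+i\phi$, with $\phi$ real. Put

$$\Omega=e^{rg},\qquad\rho=\min(1,|1-e^{i\theta}|/s)^r,\qquad\mathcal F(G)=\|\rho G\|_2^2+\frac\omega r\|\Omega G\|_W^2 .$$

Thus $|\Omega|\le1$ everywhere, $|\Omega|=1$ on $J$, and $\rho=1$ off $J$. Call $G$ *admissible* if $G(0)=1$ and $\Omega G$ is a real polynomial of degree at most $N=n-r$. For $n=\infty$ we require instead a power series with summable real coefficients.

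**(1)** *We have $\phi'=\tau$ inside $J$, and*

$$1+R_n=e^{2rI(\omega)}\min\{\mathcal F(G):G\text{ admissible}\}. \tag{2.5}$$

*Moreover, with an absolute constant $C$,*

$$|g_k|\le\frac C{\omega k^2}\quad(k\ge1),\qquad\sum k^2g_k^2\le\frac C\omega,\qquad\|\Omega\|_W^2\le Cr. \tag{2.6}$$

**Proof.** Substitute $B=\Omega G/\Omega(0)$ in (1.2). We have $|1-z|^r|\Omega|=s^r\rho$ on the circle. Since $\int\log|1-z|=0$,

$$\log s-g_0=\frac1\pi\int_0^\omega\log\frac s{2\sin(\theta/2)}\,d\theta=I(\omega).$$

Together with (2.1), this gives (2.5).

The function $v'=\sum kg_k\sin k\theta$ vanishes on $J$ and equals $\frac12\cot(\theta/2)$ elsewhere. Its variation and its squared $L^2$ norm are $O(1/\omega)$, which gives the first two bounds. Also $\|\Omega\|_2^2\le(\omega+\sin\omega)/\pi$ and $\|\partial_\theta\Omega\|_2\le Cr/\sqrt\omega$. Carlson's inequality gives the third bound.

Finally let $L(z)=\frac1{2\pi}\int_{J^c}\frac{e^{it}+z}{e^{it}-z}\,dt$. Its real part on the circle is the indicator of $J^c$. It is analytic across the interior of $J$, where direct integration gives

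$$L(e^{i\theta})=-\frac{2i}\pi\operatorname{artanh}\frac{\tan(\theta/2)}{\tan(\omega/2)}.$$

The functions $zg'(z)$ and $\frac12\frac{1+z}{1-z}L(z)-\frac{1-p}2$ belong to $H^2$, vanish at 0, and have imaginary part $v'$ on the circle. They are therefore equal, and their real parts give $\phi'=\tau$. Q.E.D.

The next step produces the arithmetic factor.

**(2)** *Let $\theta/\pi$ be irrational and $\varepsilon>0$. There are real cosine polynomials*

$$\beta^+(x)=\cos x+\sum_{k\in\Lambda(\theta)}\beta_k^+\cos kx,\qquad\beta^-(x)=\cos x+\sum_{k\in\Lambda(\pi-\theta)}\beta_k^-\cos kx$$

*such that*

$$\frac1\pi\int_0^{2\pi}|\beta^+|\,dx<e^\varepsilon\kappa(\theta),\qquad\max|\beta^-|<e^\varepsilon/\kappa(\theta).$$

**Proof.** We claim that $E_\theta(\nu)=\prod_{k\in\Lambda(\theta)}(1-\nu^2/k^2)$ is a positive definite function of $\nu\in\mathbb Z$.

Let $q$ be a power of 2 and let $l$ be odd, $0<l<q$. Choose $l'$ with $ll'\equiv1\pmod{2q}$, and put $\alpha=\pi l'/q$. By the Gaussian binomial theorem,

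$$V(z):=\prod_{|u|<l,\ u\text{ odd}}(1-ze^{iu\alpha})=\sum_{j=0}^{l-1}z^j\prod_{u=1}^j\frac{\sin(u\alpha-l\alpha)}{\sin u\alpha}.$$

Here $l\alpha\equiv\pi/q\pmod{2\pi}$. For $0<u<q$, the number $u\alpha$ is a multiple of $\pi/q$ but not of $\pi$. The sines of two consecutive multiples of $\pi/q$ never have opposite signs. Hence all coefficients of $V$ are nonnegative.

The zeros of $V$ are $e^{\pm i\pi k/q}$, where $k$ runs over the odd numbers in $(1,q)$ with $\cos(k\pi l/q)>\cos(\pi l/q)$. Evaluating $z^{-(l-1)/2}V(z)/V(1)$ at $z=e^{i\pi\nu/q}$ shows that

$$\prod_k\Big(1-\frac{\sin^2(\pi\nu/2q)}{\sin^2(\pi k/2q)}\Big)$$

is positive definite in $\nu$. Let $\pi l/q\to\theta$. The quotients are at most $(\pi\nu/2k)^2$, so the product converges to $E_\theta(\nu)$. This proves the claim.

By Herglotz's theorem, the $E_\theta(\nu)$ are the Fourier coefficients of a symmetric probability measure $\mu_\theta$. The convolution of $\operatorname{sgn}\cos x$ with $\mu_\theta$ is bounded by 1. Its first harmonic is $\kappa(\theta)\cos x$, and its other harmonics are odd and lie outside $\Lambda(\theta)$.

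Next take half the difference between $\mu_{\pi-\theta}$ and its translate by $\pi$. This measure has total variation at most 1 and Fourier series $2\sum_{k>0\text{ odd}}E_{\pi-\theta}(k)\cos kx$. By (2.3), its first harmonic is $(2/\kappa(\theta))\cos x$. Its other harmonics lie in $\Lambda(\theta)$.

Fejér means of high order of these two objects, divided by their coefficients of $\cos x$, give $\beta^-$ and $\beta^+$. Q.E.D.

In step (3) we suppose that $r\to\infty$ and $\omega\to\omega_0\in(0,\pi)$. Cutoff functions are independent of $r$. On compact subsets of $(-\omega_0,\omega_0)$ the function $\tau$ converges with all its derivatives, so the estimates for oscillatory integrals are uniform. A quantity is *negligible* if it is $O(r^{-\ell})$ for every $\ell$.

For $t>\tau(0)$, define $\theta(t)\in(0,\omega)$ by $\tau(\theta(t))=t$. Put $\Psi(t)=\phi(\theta(t))-t\theta(t)$, so that $\Psi'(t)=-\theta(t)$. Write $\theta_j=\theta(j/r)$; terms with $j\le r\tau(0)$ are understood to be zero. For $k\ge1$ and $\psi\in C_c^\infty(0,\omega_0)$, let

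$$S_k(z)=\sum_j\frac{\psi(\theta_j)}{\sqrt{r\tau'(\theta_j)}}\,e^{ikr\Psi(j/r)}z^j .$$

Van der Corput's estimate for sums gives

$$\|S_k\|_\infty=O(1). \tag{2.7}$$

**(3)** *(a) Suppose $\cos k\theta>\cos\theta$ on $\operatorname{supp}\psi$. Then there is a polynomial $G_1$ of degree $O(r)$, with $G_1(0)=0$ and $\|G_1\|_\infty=O(1)$, such that $\|\Omega G_1-S_k\|_W$ and $\|\rho G_1\|_2$ are negligible.*

*(b) Suppose $\cos k\theta<\cos\theta$ and $\cos k\theta\ne\cos\omega_0$ on $\operatorname{supp}\psi$. Then $\langle\Omega G,S_k\rangle$ is negligible, uniformly for $G$ in the unit ball of $H^2$.*

**Proof.** By a partition of unity, we may suppose that $\psi$ is supported close to a point $\theta^*$. Let $\xi^*\in(-\pi,\pi]$ be congruent to $k\theta^*$ modulo $2\pi$. Choose a smooth $\chi$, supported on a short arc about $\xi^*$, which equals 1 in a neighbourhood of $k\cdot\operatorname{supp}\psi$.

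Poisson summation writes $S_k(e^{i\xi})$ as a sum over $\nu\in\mathbb Z$ of integrals in $t$, with phases $r\{k\Psi(t)+t(\xi-2\pi\nu)\}$. On the support of $1-\chi$, their derivatives $r\{\xi-2\pi\nu-k\theta(t)\}$ have modulus at least $r(1+|\nu|)/C$. Repeated integration by parts shows that $(1-\chi)S_k$ and its derivative are uniformly negligible. Hence $\|(1-\chi)S_k\|_W$ is negligible.

If $|\xi^*|>\omega_0$, we are in case (b), and the assertion follows because $\chi\Omega$ is exponentially small. Otherwise $|\xi^*|<\omega_0$, and we take the arc inside $J$. The $d$th Fourier coefficient of $\chi\bar\Omega S_k$ is then a sum of $O(r)$ bounded multiples of integrals

$$\int\chi(\xi)\,e^{i\{(j-d)\xi-r\phi(\xi)\}}\,d\xi,\qquad \theta_j\in\operatorname{supp}\psi.$$

The phase has derivative $r\{\tau(\theta_j)-\tau(\xi)\}-d$, and its higher derivatives are $O(r)$.

In case (b), $|\xi^*|>\theta^*$, so $\tau(\theta_j)-\tau(\xi)\le-1/C$. All coefficients with $d\ge0$ are therefore $O((r+|d|)^{-\ell})$ for every $\ell$. This proves (b).

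In case (a), $|\xi^*|<\theta^*$, so $1/C\le\tau(\theta_j)-\tau(\xi)\le C$. The same bound now holds for $d\le0$ and for $d>2Cr$. Let $G_1$ be the sum of the remaining terms of the Fourier series. Then $\|G_1-\chi\bar\Omega S_k\|_W$ is negligible. On the support of $\chi$ we have $|\Omega|=1$, and $\rho$ is exponentially small there. So (a) follows from (2.6) and (2.7). Q.E.D.

The last step accounts for the finite length of the series.

**(4)** *Let $r\to\infty$ and $N\omega/(r\log r)\to\infty$, with $N$ finite. Let $G$ be a real polynomial of degree at most $N/2$, with $\|G\|_\infty=O(1)$. Let $\tilde G$ be its orthogonal projection on the space of those $F\in H^2$ for which $\Omega F$ is a polynomial of degree at most $N$. Then $\tilde G$ has real coefficients, and*

$$\|\tilde G-G\|_2=o(\sqrt\omega),\qquad\|\Omega\tilde G\|_W\le\|\Omega G\|_W+o(\sqrt r).$$

**Proof.** The space is invariant under conjugation of coefficients, so $\tilde G$ has real coefficients. Put $\Theta=\Omega/\bar\Omega=e^{2ir\phi}$, and let $\Pi$ be the projection on $H^2$. Since $\Omega^{\pm1}$ are bounded and analytic, the space is the kernel of the operator $TF=\Pi(z^{-N-1}\Theta F)$ on $H^2$.

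The modulus of continuity of $\Theta$ at $1/N$ is at most

$$2r\sum_{k\ge1}|g_k|\min(2,k/N)\le Cr\,\frac{1+\log N\omega}{N\omega}\longrightarrow0 .$$

Here we used the second bound of (2.6) for $k\le1/\omega$ and the first for $k>1/\omega$. By Jackson's theorem, $\Theta$ is eventually within $1/2$ of a trigonometric polynomial of degree at most $N$. Hence $\|T^*F\|_2^2\ge\frac34\|F\|_2^2$ for all $F\in H^2$, and so the distance from $G$ to $\ker T$ is at most $2\|TG\|_2$.

Only the coefficients of $\Theta$ with index above $N/2$ contribute to $TG$. Therefore

$$\|\tilde G-G\|_2\le4\|G\|_\infty\|\partial_\theta\Theta\|_2/N\le Cr/(N\sqrt\omega).$$

Since $\Omega\tilde G$ has at most $N+1$ nonzero coefficients,

$$\|\Omega\tilde G\|_W\le\|\Omega G\|_W+\sqrt{N+1}\,\|\tilde G-G\|_2 .$$

Both assertions follow from $r/(N\omega)\to0$. Q.E.D.

These steps yield the main result.

**Theorem 2.** *Fix $0<s_*<2$ and let $r\to\infty$. Let $c$ and $n$ depend on $r$ in any manner such that*

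$$0<c\le s_*^{\,r},\qquad\frac{n\omega}{r\log r}\to\infty,$$

*where $\omega$ is given by (2.1) and $n=\infty$ is allowed. Then*

$$\frac{R_n}{K(\omega)e^{2rI(\omega)}-1}\longrightarrow1 .$$

**Proof.** By (2.1), $\omega$ is eventually bounded away from $\pi$. Passing to subsequences, we may suppose that $\omega\to\omega_0\in[0,\pi)$. Let $\mathcal F^*$ be the minimum in (2.5). When $n=\infty$, applications of (4) are simply omitted.

Suppose first that $\omega_0>0$. It suffices to show that $\mathcal F^*\to K(\omega_0)$. We write $J_0,p_0,\tau_0$ for the objects belonging to $\omega_0$, and fix a small $\varepsilon>0$.

*Choice of harmonics.* For almost every $\theta\in(0,\omega_0)$, the number $\theta/\pi$ is irrational and $\cos k\theta\ne\cos\omega_0$ for all $k$. At such a point take the polynomials of (2). They involve finitely many $k$, and $\kappa$ is continuous there. So the inequalities of (2), and the conditions on $\cos k\theta$ for these $k$, persist in a neighbourhood.

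Choose a compact set $\Sigma$ of such points, of measure exceeding $\omega_0-\varepsilon$. Cover it by finitely many of the neighbourhoods, with polynomials $\beta^\pm_{(i)}$. Take subordinate smooth functions $\eta_i\ge0$ whose sum is at most 1 and equals 1 on $\Sigma$. Put

$$\beta^\pm(\theta,x)=\cos x+\sum_i\eta_i(\theta)\{\beta_{(i)}^\pm(x)-\cos x\},$$

$$\kappa_+(\theta)=\frac1\pi\int_0^{2\pi}|\beta^+(\theta,x)|\,dx,\qquad\kappa_-(\theta)=1\big/\max_x|\beta^-(\theta,x)| .$$

The functions $\kappa_\pm$ are continuous, with values in $[e^{-\varepsilon},4e^\varepsilon/\pi]$. On $\Sigma$, convexity gives $\kappa_+\le e^\varepsilon\kappa$ and $\kappa_-\ge e^{-\varepsilon}\kappa$. Extend $w_\pm=\omega_0\kappa_\pm\sqrt{\tau_0'/2}$ evenly to $J_0$, and put $K_\pm=\exp\int_{J_0}\log w_\pm^2$. Then

$$K_+\le e^{C\varepsilon}K(\omega_0),\qquad K_-\ge e^{-C\varepsilon}K(\omega_0). \tag{2.8}$$

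*The leading oscillation.* For small $\delta>0$, let $\eta\in C_c^\infty(0,\omega_0)$ equal 1 on $[\delta,\omega_0-\delta]$ and be monotone on each side of this interval. Extend it evenly. Let $F$ be a fixed smooth function on the circle, with real Fourier coefficients and no zero in $(0,\omega_0)$. The $j$th Fourier coefficient of $\eta F\Omega$ is

$$y_j\cos X_j+O\big(r^{-3/2}(1+|j|/r)^{-2}\big), \tag{2.9}$$

where

$$y_j=\eta(\theta_j)|F(e^{i\theta_j})|\sqrt{\frac2{\pi r\tau'(\theta_j)}},\qquad X_j=r\Psi(j/r)+\arg F(e^{i\theta_j})+\frac\pi4 .$$

This follows from stationary phase when $j/r$ is near $\tau(\operatorname{supp}\eta)$, and from two integrations by parts otherwise. Define

$$D^\pm(z)=\sum_jy_j\{\beta^\pm(\theta_j,X_j)-\cos X_j\}z^j .$$

Each $D^\pm$ is the coefficientwise real part of a finite sum of polynomials $S_k$. Those in $D^+$ satisfy (3a), and those in $D^-$ satisfy (3b).

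*Upper bound.* Let $G_0$ be a fixed real polynomial with $G_0(0)=1$ and no zero on the circle, and take $F=G_0$. Apply (3a) and take real parts of coefficients. We obtain a real polynomial $G=G_0+G_1$ of degree $O(r)$, with $G(0)=1$ and $\|G\|_\infty=O(1)$, such that $\|\Omega G_1-D^+\|_W$ is negligible and

$$\|\rho G\|_2^2\to\int_{J_0^c}|G_0|^2 .$$

For large $r$, the function $(1-\eta)G_0\Omega$ has $L^2$ norm at most $C\sqrt\delta$, and its derivative has $L^2$ norm at most $Cr$, with $C$ independent of $\delta$. By Carlson's inequality and (2.9),

$$\|\Omega G\|_W\le\sum_jy_j|\beta^+(\theta_j,X_j)|+C\delta^{1/4}\sqrt r+o(\sqrt r).$$

We have $\sum y_j=O(\sqrt r)$. Approximate $|\beta^+(\theta,x)|$ uniformly by trigonometric polynomials in $x$ with smooth coefficients. By (2.7), each nonconstant harmonic contributes $O(1)$ to the sum. The constant harmonic gives a Riemann sum with $dj=r\tau'd\theta$. Thus

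$$\sqrt{\omega/r}\,\sum_jy_j|\beta^+(\theta_j,X_j)|\to p_0^{-1/2}\int_{J_0}\eta\, w_+|G_0| .$$

By (4), $\tilde G(0)\to1$ and $\tilde G/\tilde G(0)$ is admissible. Letting $r\to\infty$ and then $\delta\to0$, we get

$$\limsup\mathcal F^*\le\int_{J_0^c}|G_0|^2+\frac1{p_0}\Big(\int_{J_0}w_+|G_0|\Big)^2 .$$

Consider the modulus equal to $\sqrt{K_+}$ off $J_0$ and to $\sqrt{K_+}/w_+$ on $J_0$. It has geometric mean 1, and it makes the right side equal to $K_+$. This value can be approached by polynomials $G_0$. Indeed, truncate the modulus above and below, smooth it, take a Taylor polynomial of the resulting outer function, and normalize at 0. Dominated convergence applies because $w_+$ and $\log w_+$ are integrable. Hence $\limsup\mathcal F^*\le K_+$.

*Lower bound.* The function equal to $w_-/|1-z|$ on $J_0$ and to $1/|1-z|$ elsewhere is bounded below by a positive constant, by (2.4). It is continuous except at three points, and its logarithm is integrable. Approximate it from below by smooth positive even functions, and take the corresponding outer function $H_1$. We obtain a smooth $H=(1-z)H_1$ with real coefficients, such that

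$$|H|\le w_-\ \text{ on }J_0,\qquad|H|\le1\ \text{ off }J_0,\qquad H(0)\ge (e^{-\varepsilon}K_-)^{1/2} .$$

Take $F=\bar H$ in (2.9), and let $G$ now be the minimizer in (2.5). Since $\mathcal F(G)=O(1)$, we have $\|G\|_2^2\le\|\rho G\|_2^2+\|\Omega G\|_W^2=O(r)$. By the mean value property and (3b),

$$H(0)=\int GH=\int_{J^c}GH+\big\langle\Omega G,\;1_J\bar H\Omega+D^-\big\rangle+o(1). \tag{2.10}$$

The Fourier coefficients of $\eta\bar H\Omega+D^-$ are $y_j\beta^-(\theta_j,X_j)+O(r^{-3/2})$. Since $|H|\le w_-$, they are uniformly bounded by $(\omega_0+o(1))/\sqrt{\pi r}$.

For the coefficients of $1_J(1-\eta)\bar H\Omega$ we use van der Corput's estimate and (2.4). The interval $[\omega_0-\delta,\omega]$ contributes at most $C\sqrt{\delta/r}$ for large $r$. Since $H(1)=0$, an interval $[y/2,y]$ with $y\le\delta$ contributes at most $Cy(ry)^{-1/2}$. Summing over $y=2^{-i}\delta$ gives $C\sqrt{\delta/r}$ again. Negative $\theta$ are treated in the same way.

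Thus (2.10) implies

$$H(0)\le\sqrt{1-p_0}\,\|\rho G\|_2+(\sqrt{p_0}+C\sqrt\delta)\sqrt{\omega/r}\,\|\Omega G\|_W+o(1).$$

Apply the Cauchy–Schwarz inequality, and let $r\to\infty$ and then $\delta\to0$. We obtain $\liminf\mathcal F^*\ge H(0)^2\ge e^{-\varepsilon}K_-$. As $\varepsilon$ is arbitrary, (2.8) completes the case $\omega_0>0$.

*The case $\omega_0=0$.* Apply (4) to $G=1$. Since $\tilde G$ is a projection of 1,

$$\tilde G(0)=\|\tilde G\|_2^2=1-\|\tilde G-1\|_2^2=1-o(\omega).$$

With (2.6), the admissible function $\tilde G/\tilde G(0)$ gives $\mathcal F^*\le1+C\omega$.

For the lower bound take $H=(1-z)/(1-(1-\omega)z)$. Then $H(0)=1$, $H(1)=0$, $\|H\|_2^2\le1+\omega$ and $|H'|\le1/\omega$. By (2.4), an interval $[y/2,y]\subset J$ contributes at most $C(y/\omega)(ry/\omega^3)^{-1/2}$ to any Fourier coefficient of $1_J\bar H\Omega$. All these coefficients are therefore $O(\omega/\sqrt r)$. For every admissible $G$,

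$$1=\int GH\le\sqrt{1+\omega}\,\|\rho G\|_2+C\frac{\omega}{\sqrt r}\|\Omega G\|_W\le\{(1+C'\omega)\mathcal F(G)\}^{1/2}.$$

Hence both $\mathcal F^*$ and $K(\omega)$ are $1+O(\omega)$. Since $I(\omega)\asymp\omega$, each of $R_n$ and $K(\omega)e^{2rI}-1$ equals $(e^{2rI}-1)\{1+O(\omega+1/r)\}$. Q.E.D.

By Theorem 1 (iii), the formula also gives the minimax risk among all predictors when only the first two moments of the errors are specified.

## §3. Numerical Comparison with the Triangular Weights.

We begin with two simpler forms of the result.

**Corollary.** *(i) If $c>0$ is fixed, $r\to\infty$ and $n/(r\log r)\to\infty$, then*

$$R_n\sim K(\pi/3)\Big(\frac{3rc^2}\pi\Big)^{1/3}e^{2rI(\pi/3)},\qquad e^{2I(\pi/3)}=1.9081\ldots$$

*(ii) For all $r\ge1$ and $0<c\le1$, the ratio $R_\infty/(e^{2rI(\omega)}-1)$ lies between two positive absolute constants.*

**Proof.** (i) Here $\omega\to\pi/3$ and $2r\log s=\log(3rc^2/\pi)+o(1)$. Since $dI/d\log s=\omega/\pi$, Taylor's formula gives

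$$2rI(\omega)=2rI(\pi/3)+\tfrac13\log(3rc^2/\pi)+o(1).$$

(ii) For all sufficiently large $r$, this follows from Theorem 2 and $\log K=O(\omega)$. For each remaining $r$ it suffices to show that $R_\infty\asymp\omega$. The upper bound follows from (2.5) and (2.6) with $G=1$. For the lower bound, the Cauchy–Schwarz inequality gives $R_\infty\ge f(0)^2/(1+\sum_{k\ge1}f(k)^2)$ for any $f$ satisfying the Assumption. Take $f(k)=\delta\sqrt\omega\,(1-\omega k)_+^r$, with a small $\delta$ depending only on $r$. Q.E.D.

Now let $c^{1/r}\to s_0=2\sin(\omega_0/2)\in(0,2)$ and $n/(r\log r)\to\infty$. Theorem 2 gives $R_n^{1/r}\to e^{2I(\omega_0)}$. For the triangular weights, (1.5) and Stirling's formula show that $m/r\to\lambda$, where $\lambda>1$ is the unique root of

$$(\lambda+1)\log(\lambda+1)-(\lambda-1)\log(\lambda-1)=2\log(4/s_0).$$

By (1.6),

$$(R^T)^{1/r}\to(\lambda+1)^{\lambda+1}(\lambda-1)^{\lambda-1}\lambda^{-2\lambda}.$$

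The table gives rounded values.

| $\omega_0$ | $s_0$ | $\lambda$ | $\lim R_n^{1/r}$ | $\lim (R^T)^{1/r}$ |
|---|---|---|---|---|
| $\pi/6$ | 0.518 | 2.902 | 1.392 | 1.422 |
| $\pi/3$ | 1 | 1.588 | 1.908 | 1.974 |
| $\pi/2$ | 1.414 | 1.210 | 2.534 | 2.622 |
| $2\pi/3$ | 1.732 | 1.065 | 3.200 | 3.275 |

Every fixed $c$ belongs to the second row, where $R^T/R_n>1.03^r$ for all large $r$. This is a statement about high orders, and does not imply a large loss for local linear or quadratic fits.

The factor $\kappa$ reflects the discreteness of the design. It tends to $4/\pi$ as $\theta\to0$ and to 1 as $\theta\to\pi$, and it has jumps in between. For instance, as $\theta\downarrow\pi/2$ the set $\Lambda(\theta)$ tends to $\{3,7,11,\dots\}$, so

$$\kappa(\tfrac\pi2+0)=4\pi^{-3/2}\,\Gamma(3/4)^2\approx1.079,\qquad\kappa(\tfrac\pi2-0)\approx1.180 .$$

## §4. Application to Prediction Several Steps Ahead.

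Fix $d\ge1$, and let $R^{(d)}$ be the infimum of the risks of linear predictors of $f(0)$ that use finitely many of $Y_d,Y_{d+1},\dots$. Suppose that $r\to\infty$ and $c^{1/r}\to s_0\in(0,2)$.

The new requirement is $(1-z)^rB(z)\equiv1\pmod{z^d}$. Polynomials $B$ and absolutely convergent series give the same infimum. So (2.5) holds for $R^{(d)}$, with $n=\infty$ and the additional condition

$$G(z)\equiv\exp\Big\{r\sum_{k\ge1}(k^{-1}-g_k)z^k\Big\}\pmod{z^d}.$$

The expression for $v'$ in step (1) gives $1-g_1=(\omega+\sin\omega)/\pi$. The prescribed coefficients of $G$ are therefore $e_i\sim\{r(1-g_1)\}^i/i!$, for $0\le i<d$. The competing functions are exactly

$$G=e_{d-1}(z^{d-1}G_*+G_2),$$

where $G_*$ is any admissible function and $G_2$ is a prescribed polynomial of degree less than $d-1$, with coefficients $O(1/r)$.

Now $\mathcal F^{1/2}$ is a norm that is unchanged by multiplication by $z$, and $\mathcal F(1)=O(1)$ by (2.6). The contribution of $G_2$ therefore tends to zero. Theorem 2 gives

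$$R^{(d)}\sim\frac1{\{(d-1)!\}^2}\Big\{\frac{r(\omega+\sin\omega)}\pi\Big\}^{2d-2}K(\omega)\,e^{2rI(\omega)} .$$

Thus, in this regime, each further step of extrapolation multiplies the minimax risk by a factor of order $r^2$ and leaves its exponential rate unchanged.
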